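# Inference on Subgroup Effects under Confounding: The Root-n Boundary for Trees with Fused Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Fused optimal causal trees fit a linear model in each leaf of a tree and let the leaves share coefficients. We determine how much sharing is needed for inference on subgroup treatment effects. We consider an unknown tree with at most $M$ leaves, sub-Gaussian noise, and an unknown propensity score restricted only by overlap. The number of covariates $d\ge2$ is at most a small multiple of the sample size $n$. The treatment effect is constant on each of a fixed number of unknown subgroups, which have non-vanishing sizes and separated, bounded effects. Each leaf may depart from a common slope vector in at most $s$ of $q$ designated coordinates. Root-$n$ estimation of the effects is possible if $M^2\min(q,s^2)\log^2n=O(n)$, and impossible if $M^2\min(q,s^2)/n\to\infty$. When $s=q$, $d$ grows polynomially, $M$ exceeds a constant and $M(q+\log n)/n$ is small, the minimax error has exact order
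$$n^{-1/2}+M\sqrt{(q+\log n)\log n}\,/\,n .$$
Thus an unknown tree costs the square root of the number of unshared slopes per leaf, whereas standard debiasing bounds are linear in that number. Our estimator needs no sample splitting, but it searches exhaustively. The least squares tree can miss the root-$n$ rate even with two leaves and the correct fusion constraints.

## 1 INTRODUCTION

### 1.1 Motivation and Challenges

Xie, Giorgio and Wang (2026) proposed the fused optimal causal tree for subgroup analysis in small studies. It optimizes jointly over a tree, the linear models in its leaves, and a pattern of equalities among their coefficients. The aim is more precise inference on subgroup treatment effects.

Their risk bound concerns prediction and does not involve the fusion pattern. Their confidence intervals come from a bootstrap that holds the selected tree fixed. It therefore remains open when valid inference is possible and what fusion contributes to it. Two difficulties arise when treatment is not randomized, as in their Alzheimer's disease study.

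(1) *A split that is too weak to find can still confound.* A leaf with many free slopes absorbs a lot of noise, so a real split may lose to a spurious one. If the omitted split predicts treatment, the resulting bias can greatly exceed the standard error.

(2) *The usual corrections require very few parameters.* Without a model for the propensity score, standard debiasing requires a squared regression error of order $o(n^{-1/2})$. With $M$ leaves and $q$ free slopes in each, this means roughly $Mq\ll\sqrt n$. If the tree were known, the number of coefficients could be proportional to $n$.

### 1.2 Our Solution and Contributions

We work with a fixed number of separated subgroups, each with a constant effect (Section 2). The tree has no restriction on its depth, leaf sizes, slope magnitudes or strength of prognostic splits.

**Root-$n$ inference with slowly converging regressions:** Suppose that there are $e^{O(L)}$ candidate models, each with $D$ unshared coefficients. We construct an estimator whose error is a root-$n$ linear term plus a remainder of order $\sqrt{(D+L)L}/n$, provided that $d$ and $D+L$ are at most a small multiple of $n$ (Theorem 4.1). The usual remainder is $(D+L)/n$. For a tree of fixed size, the improvement raises the admissible number of unshared slopes from $o(\sqrt n)$ to $o(n/\log n)$.

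**Matching lower bounds that measure the value of fusion:** Theorem 4.3 locates the root-$n$ boundary up to logarithms for every $d\ge2$ in this range. If also $d\ge n^a$ for a fixed $a>0$, and $M$ exceeds a constant, we obtain the following exact conditions.

| Slopes shared across leaves | Root-$n$ estimation is possible if and only if |
|---|---|
| None | $M^2d\log n=O(n)$ |
| All but a known set of $q$ | $M^2(q+\log n)\log n=O(n)$ |
| All but $s\le d^{1/2-a}$ unknown ones in each leaf | $M^2s^2\log^2n=O(n)$ |

### 1.3 Related Literature

Chatterjee and Goswami (2021) and Xu, Ghosh and Tan (2026) prove prediction bounds for optimal trees. Inference after fusion is usually justified by exact recovery of the groups (Ke, Fan and Wu, 2015; Ma and Huang, 2017). With a known partition, the problem is a regression with many covariates (Cattaneo, Jansson and Newey, 2018). Zeng et al. (2024) show that effect homogeneity improves rates when there are many known strata.

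For unknown sparse models, Belloni, Chernozhukov and Hansen (2014) obtain root-$n$ inference when the sparsity is below $\sqrt n$, up to logarithms. Athey, Imbens and Wager (2018) do so without a propensity model, using approximately balancing weights. See also Zubizarreta (2015) and Hirshberg and Wager (2021). Cai and Guo (2017) prove lower bounds for sparse regression. For grouped coefficients, the remainder of Mitra and Zhang (2016) is linear in the group size.

Cai and Low (2004) and Juditsky and Nemirovski (2020) estimate linear functionals over unions of convex sets by combining estimators built for pairs of sets. We borrow this device, including the min–max rule of the latter paper. Their general bounds inflate the error by $\sqrt L$. Our new step is to combine it with balancing so that the relevant pairwise estimators have nearly identical weights. The inflation then affects only their differences.

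Our lower bounds perturb the propensity score and the outcome by the same random function, following Robins et al. (2009). The moment calculation resembles those for sparse signal detection (Collier, Comminges and Tsybakov, 2017; Liu, Gao and Samworth, 2021).

## 2 PROBLEM SETUP

We observe $n$ independent copies of $(X,T,Y)\in\mathbb R^d\times\{0,1\}\times\mathbb R$. An unknown axis-aligned binary tree has at most $M\le n$ leaves $\mathcal A_m$. Each leaf carries an unknown label $g(m)\in[G]$, and
$$Y=\sum_m 1\{X\in\mathcal A_m\}\big(\delta_m+\alpha_m^\top X+\tau_{g(m)}T\big)+\epsilon. \tag{1}$$
Subgroup $g$ is the union of the leaves with label $g$. Under consistency and unconfoundedness, its average treatment effect is $\tau_g$. This is the regression function of Xie, Giorgio and Wang (2026) without treatment–covariate interactions inside the leaves.

**Assumption 2.1 (Overlap and noise).** The propensity score $e(x)=\mathbb P(T=1\mid X=x)$ lies in $[\kappa,1-\kappa]$. For all real $\lambda$, $\mathbb E[e^{\lambda\epsilon}\mid X,T]\le e^{\lambda^2\sigma^2/2}$.

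**Assumption 2.2 (Fused effects).** Every subgroup has probability at least $\pi$, and $\tau$ belongs to
$$\Theta=\{t\in[-B,B]^G:\ t_{g+1}-t_g\ge\Delta\text{ for }g<G\}.$$

**Assumption 2.3 (Fused slopes).** There are a known set $\mathcal J\subset[d]$ of size $q$ and an unknown $\alpha\in\mathbb R^d$ such that each $\alpha_m-\alpha$ is supported on at most $s$ coordinates of $\mathcal J$. Here $1\le s\le q\le d$.

The case $s=q$ describes fusion by prior knowledge. The case $q=d$ describes a pattern that must be learned. When $G=1$, there is no separation condition.

The quantities $G$, $\sigma>0$, $\Delta>0$, $\kappa\in(0,1/4]$, $\pi\in(0,1/G]$ and $B\ge G\Delta$ are fixed and known. The bounds $M$ and $s$ are known and may grow with $n$. Let $\mathcal P$ be the class of all laws satisfying these assumptions. The law of $X$ is arbitrary.

## 3 METHODOLOGY

### 3.1 Estimators that are unbiased under two trees

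From now on $T$, $Y$ and $\epsilon$ also denote the sample vectors in $\mathbb R^n$. For a subspace $V$, let $R_V$ be the orthogonal projection onto $V^\perp$. Let $V_0$ be spanned by the constant vector and the $d$ covariate columns, and put $R_0=R_{V_0}$. The *effective size* of $S\subset[n]$ is
$$\nu(S)=\sum_{i\in S}(R_0)_{ii},\qquad\text{so that}\qquad |S|-d-1\le\nu(S)\le|S|.$$

A *model* $\omega$ consists of a tree partition of the sample with at most $M$ leaves, a label for each leaf, and $s$ coordinates of $\mathcal J$ for each leaf. Let $\Omega$ contain the models in which every label is given to at least $\pi n/2$ subjects. We use the following notation.

- $V_\omega$ is spanned by $V_0$, the leaf indicators, and the product of each leaf indicator with each of its $s$ covariates.
- For $u\in\mathbb R^n$, the $n\times G$ matrix $[u]_\omega$ has entry $(i,g)$ equal to $u_i$ if subject $i$ has label $g$, and zero otherwise.
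- $S_{\omega\omega'}$ is the set of subjects labeled differently by $\omega$ and $\omega'$.

Put
$$D=M(s+1),\qquad L=M\Big\{\log n+\log\binom qs\Big\},\qquad r^2=D+L .$$
Thus $\dim V_\omega-\dim V_0\le D$.

Given a vector $u$, which will stand in for the unknown residuals $T_i-e(X_i)$, define
$$U_{\omega\omega'}=V_\omega+V_{\omega'}+\operatorname{col}\big([T]_\omega-[T]_{\omega'}\big),$$
$$Z_\omega=R_0[u]_\omega,\qquad Z_{\omega\omega'}=R_{U_{\omega\omega'}}(Z_\omega+Z_{\omega'})/2,$$
$$W_\omega=Z_\omega\big([T]_\omega^\top Z_\omega\big)^{-1},\qquad W_{\omega\omega'}=Z_{\omega\omega'}\big([T]_\omega^\top Z_{\omega\omega'}\big)^{-1}.$$
Set a weight matrix to zero if the inverse does not exist. Since $[T]_\omega^\top Z_{\omega\omega'}=[T]_{\omega'}^\top Z_{\omega\omega'}$, we have $W_{\omega\omega'}=W_{\omega'\omega}$. If the inverse exists and *either* model is true, then
$$W_{\omega\omega'}^\top Y=\tau+W_{\omega\omega'}^\top\epsilon. \tag{2}$$

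### 3.2 The balanced comparison estimator

Let $C_0$ be a sufficiently large constant, and define
$$\mathrm{RSS}(\omega)=\min_{t\in\Theta}\|R_{V_\omega}(Y-[T]_\omega t)\|^2 .$$

**Algorithm 1 (Balanced comparison).**

1. *Balance.* Without using $Y$, find $u\in[-1,1]^n$ such that, for all $\omega,\omega'\in\Omega$ and $t\in\mathbb R^G$,
$$\|Z_{\omega\omega'}-Z_\omega\|_F^2\le C_0\{r^2+\nu(S_{\omega\omega'})\}, \tag{3}$$
$$t^\top Z_\omega^\top[T]_\omega t\ge(\kappa\pi n/16)\|t\|^2, \tag{4}$$
$$\max_{i,g}\,(Z_\omega)_{ig}^2\le C_0L. \tag{5}$$
2. *Screen.* Let $\hat\omega$ minimize RSS over $\Omega$. Keep $\mathcal C=\{\omega\in\Omega:\mathrm{RSS}(\omega)\le\mathrm{RSS}(\hat\omega)+C_0r^2\}$.
3. *Compare.* For each $g$, return
$$\hat\tau_g=\min_{\omega\in\mathcal C}\ \max_{\omega'\in\mathcal C}\ (W_{\omega\omega'}^\top Y)_g .$$

If $\Omega$ is empty or Step 1 is infeasible, return zero.

**Balancing makes the comparisons precise.** The weights that compare a retained model with the true one lie within $O(r/n)$ of a common matrix. The corresponding estimates therefore share almost all their noise.

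**The true model need not be identified.** Its row bounds the min–max value from above, and its column bounds it from below.

**Computation.** Step 1 is a convex feasibility problem. For fixed $M$ and $s=q$, the number of models is polynomial in $n$. In general it can be exponential in $L$.

### 3.3 Confidence intervals

Let $\hat\sigma^2=\mathrm{RSS}(\hat\omega)/\operatorname{tr}(R_0)$, and let $W_{\hat\omega,g}$ be column $g$ of $W_{\hat\omega}$. For noise independent of $(X,T)$, we use the interval
$$\hat\tau_g\pm z_{1-\gamma/2}\,\hat\sigma\,\|W_{\hat\omega,g}\|, \tag{6}$$
where $z_{1-\gamma/2}$ is a standard normal quantile.

## 4 THEORETICAL INVESTIGATION

### 4.1 Notations

The minimax risk is
$$\mathcal R=\inf_{\tilde\tau}\ \sup_{\mathbb P\in\mathcal P}\ \mathbb E\|\tilde\tau-\tau\|_\infty .$$
We write $*$ for a fixed model that represents the true regression function. Constants depend only on $(G,\sigma,\Delta,\kappa,\pi,B)$ and, where it appears, on a fixed $a>0$. All statements are for sufficiently large $n$.

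### 4.2 Theoretical results

#### 4.2.1 Risk bound for balanced comparison

**Theorem 4.1.** There are constants $C_0,c_0,C>0$ with the following property. Suppose that Assumptions 2.1–2.3 hold, $d\le c_0n$ and $D+L\le c_0n$. With probability at least $1-C/n$,
$$\|\hat\tau-\tau-W_*^\top\epsilon\|_\infty\le C\,\frac{\sqrt{(D+L)L}}{n},\qquad \|W_*\|_F\le\frac C{\sqrt n}. \tag{7}$$
This also holds conditionally on any covariate values for which every subgroup contains at least $\pi n/2$ subjects. Consequently,
$$\mathcal R\le C\Big\{n^{-1/2}+\sqrt{(D+L)L}\,/\,n\Big\}.$$

The matrix $W_*$ does not depend on the outcomes. The number of fully shared slopes does not enter the rate. The proof allows the retained trees to mislabel a set of effective size of order $D+L$, which can be much larger than $\sqrt n$.

**Corollary 4.2.** Suppose in addition that $(D+L)L=o(n)$, and that the noise is independent of $(X,T)$ with variance bounded away from zero. Then the coverage of (6) tends to $1-\gamma$ uniformly, and its length is $O_P(n^{-1/2})$.

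If $G=1$, $d=o(n)$, and Step 1 chooses the feasible $u$ that minimizes $\|W_\omega\|$, then
$$n\|W_{\hat\omega}\|^2\le\frac{1+o_P(1)}{\mathbb E[e(X)\{1-e(X)\}]}.$$

When $G=1$, the vector $W_\omega$ is the same for all $\omega$. The last bound says that the asymptotic variance is no larger than that of Robinson's (1988) estimator with both nuisance functions known.

#### 4.2.2 Lower bounds for all estimators

Define
$$\psi=\log n+s\log\Big(1+\frac{\sqrt{q\log n}}s\Big),\qquad q_0=\min(q,s^2).$$

**Theorem 4.3.** Let $2\le d\le n$ and $M\ge M_0$, where $M_0$ is a sufficiently large constant.

(a) If $d\ge n^a$, then
$$\mathcal R\ge c\big\{n^{-1/2}+\min(M\psi/n,\,1)\big\}.$$
For Gaussian noise of unknown variance, independent of $(X,T)$, this holds with the cap $1$ replaced by $n^{-1/4}$.

(b) For every such $d$,
$$\mathcal R\ge c\min\big\{n^{-1/2}(M^2q_0/n)^{1/6},\ q_0^{-1/2}\big\}.$$

The same bounds hold for the largest expected length of a uniformly valid 95% confidence interval for $\tau_1$.

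The proofs use a known covariate law and bounded regression functions. Every slope takes at most three values across the leaves. Hence a small number of distinct coefficient values does not by itself make inference easier.

**Corollary 4.4.** Let $2\le d\le c_0n$.

(i) If $M^2q_0\log^2n=O(n)$, then $\mathcal R=O(n^{-1/2})$. If $M^2q_0/n\to\infty$, then $\sqrt n\,\mathcal R\to\infty$.

Now suppose also that $d\ge n^a$ and $M\ge M_0$.

(ii) If $s\ge\min(q,\sqrt{q\log n})$ and $M(q+1+\log n)\le c_0n$, then
$$\mathcal R\asymp n^{-1/2}+M\sqrt{(q+\log n)\log n}\,/\,n .$$

(iii) If $s\le q^{1/2-a}$, then
$$\mathcal R\asymp n^{-1/2}+\min\big\{M(\log n+s\log(eq))/n,\ 1\big\}.$$

Part (ii) shows a limit of learned fusion. In its range, knowing that only $\sqrt{q\log n}$ of the $q$ slopes deviate in each leaf gives no better rate than letting all of them vary. Knowing *which* slopes are shared reduces $q$ itself.

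#### 4.2.3 Error of the least squares tree

**Proposition 4.5.** Let $q\to\infty$ through even integers, with $n$ a multiple of $4q$. There is a fixed-design instance of (1) with $G=1$, $M=2$, $s=q$, $d=q+2$, propensity scores in $[1/4,3/4]$ and standard Gaussian noise for which the following holds. The globally optimal least squares tree, with the treatment coefficient and the slopes outside $\mathcal J$ fused, satisfies
$$\liminf\ \mathbb P\Big(|\hat\tau^{\mathrm{LS}}-\tau|\ge\frac{q^{1/4}}{2\sqrt n}\Big)\ge0.3 .$$

No interval of root-$n$ length that contains this estimate can have asymptotic coverage of 95%. On the same instance, Algorithm 1 has root-$n$ error whenever $q\log n=O(n)$. The failure is a form of the post-selection bias described by Leeb and Pötscher (2005), amplified by the dimension of the leaf models.

## 5 DISCUSSION

Under unrestricted confounding with overlap, root-$n$ inference in model (1) needs about $M^2\min(q,s^2)$ subjects, apart from logarithms and the requirement $d\le c_0n$.

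Several questions remain. The upper bound does not cover interactions within subgroups, an unknown number of subgroups, or vanishing gaps between their effects. We do not determine the exact rate for $s$ between the ranges of Corollary 4.4(ii) and (iii), for subpolynomial $d$, or for large $s$ when $Mq$ exceeds a small multiple of $n$. We also do not impose the $\ell_1$ bound on leaf coefficients used by Xie, Giorgio and Wang (2026), and such a bound could permit smaller errors. Finally, a scalable version of Algorithm 1 is needed before it can be used on large trees.

## A Proofs of the Theoretical Results

### A.1 Notations and Definitions

For matrices, $\|\cdot\|$ is the operator norm. The symbol $\circ$ denotes the entrywise product. We choose $C_0$ first and then choose $c_0$ small. In particular, $d+1\le\pi n/4$, so every label class of a model in $\Omega$ has effective size at least $\pi n/4$.

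By a Chernoff bound, $*\in\Omega$ with probability at least $1-Ge^{-\pi n/8}$. In A.2–A.4 we condition on covariates for which this holds. Then $Y=\mu+[T]_*\tau+\epsilon$ with $\mu\in V_*$. The vector $u^\circ=(T_i-e(X_i))_i$ has independent centered entries in $[-1,1]$, with variances $v_i\ge\kappa/2$.

There are at most $\{4d(n+1)\}^M$ tree partitions of the sample, so $|\Omega|\le e^{CL}$. Also $L\ge\log n$. Thus $e^{CL}$ tail bounds of size $O(e^{-x})$, with $x$ a large multiple of $L$, hold together with probability $1-O(1/n)$. This is what "by a union bound" means below.

### A.2 Lemmas

**Lemma A.1.** Let $\zeta$ have independent centered entries whose sub-Gaussian parameters are bounded by a constant. Fix a vector $b$, a matrix $A$ and $x\ge1$. Each of the following holds with probability at least $1-4e^{-x}$:
$$|b^\top\zeta|\le C\|b\|\sqrt x, \tag{8}$$
$$|\zeta^\top A\zeta-\mathbb E\zeta^\top A\zeta|\le C(\|A\|_F\sqrt x+\|A\|x), \tag{9}$$
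$$\|A\zeta\|^2\le C(\|A\|_F^2+\|A\|^2x), \tag{10}$$
$$\|b+Au^\circ\|^2\ge\tfrac\kappa4\|A\|_F^2-C\|A\|^2x. \tag{11}$$

*Proof.* Inequality (8) is the sub-Gaussian tail bound, and (9) is the Hanson–Wright inequality (Rudelson and Vershynin, 2013). Apply (9) to $A^\top A$ and use $\|A^\top A\|_F\le\|A\|\|A\|_F$. This gives (10). Since $\mathbb E\|Au^\circ\|^2\ge\frac\kappa2\|A\|_F^2$, it also gives (11) for $b=0$. For general $b$, (8) gives
$$\|b\|^2+2b^\top Au^\circ\ge\|b\|^2-C\|b\|\|A\|\sqrt x\ge-C\|A\|^2x. \qquad\square$$

**Lemma A.2.** With probability $1-O(1/n)$, the vector $u^\circ$ satisfies (3)–(5).

*Proof.* Fix $\omega,\omega'$, and write $S=S_{\omega\omega'}$, $U=U_{\omega\omega'}$ and $P=R_0-R_U$. Then $P$ is an orthogonal projection of rank at most $2D+G$, it satisfies $P=PR_0$, and
$$Z_{\omega\omega'}-Z_\omega=\tfrac12R_U(Z_{\omega'}-Z_\omega)-P[u^\circ]_\omega .$$
If $b\in\{0,\pm1\}^n$ is fixed and supported on $S$, then $\|R_0\operatorname{diag}(b)\|_F^2\le\nu(S)$. Hence (10) gives
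$$\|R_0(u^\circ\circ b)\|^2\le C\{\nu(S)+x\}. \tag{12}$$
This bounds each column of $Z_{\omega'}-Z_\omega$.

Split each column of $[u^\circ]_\omega$ into its parts on $S$ and on $S^c$. The image of the first part under $P$ is bounded by (12). The matrix $[T]_\omega-[T]_{\omega'}$ vanishes outside the rows in $S$. Thus $P$ depends only on $(T_i)_{i\in S}$ and is independent of the second part. Conditionally on $P$, (10) bounds the squared norm of its image by $C(2D+G+x)$. A union bound proves (3).

Let $I_g$ be the diagonal indicator matrix of label $g$ under $\omega$, and let $\mathbf e=(e(X_i))_i$. Entry $(g,g')$ of $Z_\omega^\top[T]_\omega$ is
$$u^{\circ\top}I_gR_0I_{g'}u^\circ+u^{\circ\top}I_gR_0I_{g'}\mathbf e .$$
Its mean is zero for $g\ne g'$ and at least $\kappa\pi n/8$ for $g=g'$. By (8), (9) and a union bound, all deviations are at most $C\sqrt{nL}\le C\sqrt{c_0}\,n$. This proves (4).

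Each entry of $Z_\omega$ is a linear form in $u^\circ$ with coefficient norm at most one. So (8) and a union bound give (5). $\square$

**Lemma A.3.** With probability $1-O(1/n)$, we have $*\in\mathcal C$,
$$\big|\mathrm{RSS}(\hat\omega)-\|R_0\epsilon\|^2\big|\le C_0r^2,$$
and $\nu(S_{\omega*})\le C_1r^2$ for every $\omega\in\mathcal C$. The constant $C_1$ does not depend on $c_0$.

*Proof.* Let $t$ attain $\mathrm{RSS}(\omega)$. The residual is $R_0\epsilon+z$, where
$$z=R_0\big(\mu-\tilde\mu+[T]_*\tau-[T]_\omega t\big)\quad\text{for some }\tilde\mu\in V_\omega .$$
The vector $z$ lies in a subspace of $V_0^\perp$ of dimension at most $2D+2G$ that does not depend on $\epsilon$. By (10) and a union bound, the projection of $\epsilon$ on each such subspace has squared norm at most $C_0r^2$. Therefore
$$\mathrm{RSS}(\omega)-\|R_0\epsilon\|^2\ge\|z\|^2-2\sqrt{C_0}\,r\|z\|\ge-C_0r^2 .$$
Since $\mathrm{RSS}(*)\le\|R_0\epsilon\|^2$, the first two claims follow. Moreover, $\|z\|\le3\sqrt{C_0}\,r$ for $\omega\in\mathcal C$.

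Put $\varphi=[\mathbf 1]_*\tau-[\mathbf 1]_\omega t$ and $R=R_{V_\omega+V_*}$. Then $Rz=R(T\circ\varphi)$ and $\|\varphi\|_\infty\le2B$. Since $R_0-R$ is a projection of rank at most $2D$,
$$\|R\operatorname{diag}(\varphi)\|_F^2\ge\sum_i(R_0)_{ii}\varphi_i^2-8B^2D .$$
Apply (11) with $A=R\operatorname{diag}(\varphi)$ and $b=A\mathbf e$. Take a union bound over $\omega$ and over a grid of mesh $n^{-1/2}$ for $t\in[-B,B]^G$. Rounding $t$ to this grid changes $\varphi$ by at most one in Euclidean norm. It follows that, for all $\omega\in\mathcal C$,
$$\sum_i(R_0)_{ii}\varphi_i^2\le Cr^2. \tag{13}$$

Each true subgroup has effective size at least $\pi n/4$. For small $c_0$, (13) therefore gives, for each $g$, a label $g'$ with $|\tau_g-t_{g'}|\le\Delta/4$. The map $g\mapsto g'$ is strictly increasing on $[G]$, so it is the identity. Hence $|\varphi_i|\ge3\Delta/4$ on $S_{\omega*}$, and (13) proves the last claim. $\square$

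### A.3 Proof of Theorem 4.1

Let $u$ be the vector chosen in Step 1, which exists on the event of Lemma A.2. Put
$$\mathcal N=\{\omega\in\Omega:\nu(S_{\omega*})\le C_1r^2\}.$$
This set does not depend on $(T,Y)$.

For $\omega\in\mathcal N$, write $\Gamma=[T]_*^\top Z_*$ and $\Gamma'=[T]_*^\top Z_{\omega*}$. Constraints (3) and (4), together with $u\in[-1,1]^n$, give
$$\|Z_*\|_F\le\sqrt n,\quad \|Z_{\omega*}-Z_*\|_F\le Cr,\quad \|\Gamma^{-1}\|\le C/n,\quad \|\Gamma'-\Gamma\|\le Cr\sqrt n .$$
In particular, $\|W_*\|_F\le C/\sqrt n$. For small $c_0$, the matrix $\Gamma'$ is invertible, with $\|\Gamma'^{-1}\|\le C/n$ and $\|\Gamma'^{-1}-\Gamma^{-1}\|\le Crn^{-3/2}$. Now use
$$W_{\omega*}-W_*=(Z_{\omega*}-Z_*)\Gamma'^{-1}+Z_*(\Gamma'^{-1}-\Gamma^{-1}),$$
and repeat the argument with $\omega$ and $*$ exchanged. This yields
$$\|W_{\omega*}-W_*\|_F+\|W_{\omega*}-W_\omega\|_F\le Cr/n. \tag{14}$$

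Condition also on $T$. All weights are now fixed, and the errors are independent and sub-Gaussian. Put $\bar\tau=\tau+W_*^\top\epsilon$. By (2), (8), (14) and a union bound,
$$\max_{\omega\in\mathcal N}\|W_{\omega*}^\top Y-\bar\tau\|_\infty\le b_n:=Cr\sqrt L/n .$$
On the event of Lemma A.3, $*\in\mathcal C\subset\mathcal N$. By symmetry of the pairwise weights,
$$\bar\tau_g-b_n\le\min_{\omega\in\mathcal C}(W_{\omega*}^\top Y)_g\le\hat\tau_g\le\max_{\omega'\in\mathcal C}(W_{*\omega'}^\top Y)_g\le\bar\tau_g+b_n .$$
This proves (7).

For the risk bound, truncate each $\hat\tau_g$ to $[-B,B]$. The exceptional events contribute $O(1/n)$. Whenever Step 1 is feasible and $*\in\Omega$, the conditional mean of $\|W_*^\top\epsilon\|_\infty$ is at most $\sigma\|W_*\|_F\le C/\sqrt n$. $\square$

### A.4 Proof of Corollary 4.2

The hypothesis implies $r^2=o(n)$. Since $W_*^\top[T]_*$ is the identity, $\|W_{*,g}\|\ge n^{-1/2}$. By (4) and (5), every entry of $W_*$ is at most $C\sqrt L/n$ in absolute value. Conditionally on the covariates and treatments, the Berry–Esseen theorem shows that the standardized variable $W_{*,g}^\top\epsilon$ is within $C\sqrt{L/n}=o(1)$ of a standard normal in Kolmogorov distance.

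The remainder in (7) is $o(n^{-1/2})$. By (14), $\|W_{\hat\omega,g}\|/\|W_{*,g}\|\to1$ in probability. Lemma A.3 and (9) show that $\hat\sigma^2$ is consistent. All these bounds are uniform, which proves the claims about (6).

For $G=1$, Lemma A.2 and the choice of $u$ give, with probability tending to one,
$$\|W_{\hat\omega}\|^2\le\|R_0u^\circ\|^2/(u^{\circ\top}R_0T)^2 .$$
Both $\|R_0u^\circ\|^2$ and $u^{\circ\top}R_0T$ equal $\sum_i(R_0)_{ii}v_i+O_P(\sqrt n)$. When $d=o(n)$, this is $n\mathbb E[e(X)\{1-e(X)\}]+o_P(n)$. $\square$

### A.5 Proof of Theorem 4.3

Rescale the outcome so that $\sigma=2$. One covariate will define $H$ equally likely strata, where $G$ divides $H$. Each subgroup consists of $H/G$ consecutive strata.

We construct laws with a common treatment effect in $[0,\Delta]$. Adding the known term $(g-1)\Delta T$ in subgroup $g$ makes them satisfy Assumption 2.2. The bound $c/\sqrt n$ follows by comparing two randomized trials with Gaussian noise whose common effects are $0$ and $c/\sqrt n$.

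**Step 1: reduction to a moment bound.** Let $0<\eta\le1/2$ with $2\eta^2\le\Delta$. For $z\in\{0,\pm1\}$, define a density of $(T,Y)$ by
$$p_z(t,y)=\tfrac12\{1+\eta z(2t-1)\}\,\phi(y-\eta z),$$
where $\phi$ is the standard normal density. Given a function $\xi$ with values in $\{0,\pm1\}$, let $\mathbb P_\xi$ have conditional density $p_{\xi(X)}$. Its regression function is $\eta\xi(X)$, its treatment effect is zero, and its propensity score lies in $[1/4,3/4]$.

For $\beta\in(0,1]$, let $\mathbb Q$ have the same covariate law, with $(T,Y)$ independent of $X$ and of density
$$\bar p=(1-\beta)p_0+\beta(p_1+p_{-1})/2 .$$
Under $\mathbb Q$, the propensity score is $1/2$ and $\mathbb E[Y\mid X,T]=\beta\eta^2(2T-1)$. The noise has variance proxy at most $1+\eta^2$. Thus $\mathbb Q$ is admissible and has effect $2\beta\eta^2$.

The likelihood ratio is $d\mathbb P_\xi/d\mathbb Q=1+\xi w_1+(\xi^2-\beta)w_2$, where
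$$w_1=\frac{p_1-p_{-1}}{2\bar p},\qquad w_2=\frac{p_1+p_{-1}-2p_0}{2\bar p}.$$
Both functions have mean zero under $\mathbb Q$. They are orthogonal, because $w_1$ is odd and $w_2$ is even under $(t,y)\mapsto(1-t,-y)$. Direct calculation gives $\bar p\ge p_0/3$ and $\int p_zp_{z'}/p_0=(1+zz'\eta^2)e^{zz'\eta^2}$. Therefore
$$\varrho_1:=\mathbb E_{\mathbb Q}w_1^2\le9\eta^2,\qquad \varrho_2:=\mathbb E_{\mathbb Q}w_2^2\le6\eta^4 .$$
Let $\xi,\xi'$ be independent draws from a prior. Using $1+x\le e^x$,
$$1+\chi^2\big(\mathbb E_\xi\mathbb P_\xi^n,\mathbb Q^n\big)\le\mathbb E_{\xi,\xi'}\exp\Big\{n\varrho_1\mathbb E_X[\xi\xi']+n\varrho_2\mathbb E_X[(\xi^2-\beta)(\xi'^2-\beta)]\Big\}. \tag{15}$$
If the right side is at most $2$, the total variation distance is at most $1/2$. Le Cam's inequality then gives $\mathcal R\ge c\beta\eta^2$. Also, under $\mathbb Q^n$, a valid 95% interval contains both effects with probability at least $0.4$. This gives the claim about lengths.

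**Step 2: random slopes.** Put $q'=\min(q,\lfloor d/2\rfloor)$, $s'=\min(s,q')$ and $\rho=\lfloor q'/s'\rfloor$. Then $s'\ge s/3$ and $s'\rho\ge q/6$.

Let $K$ be uniform on $[s']$, and let $\zeta_1,\dots,\zeta_\rho$ be independent uniform signs, independent of $K$. Place the covariates
$$F_{bj}=1\{K=b\}\zeta_j,\qquad b\in[s'],\ j\in[\rho],$$
in coordinates belonging to $\mathcal J$. At least $d/2$ coordinates remain for the splitting covariates, which will be independent of $F$. Unused coordinates are zero.

Independently for each stratum $h$, draw a vector $\theta_h$ with exactly one nonzero entry in each block $b$. Its position and sign are uniform and independent across blocks. Then $\theta_h^\top F\in\{\pm1\}$, and
$$\mathbb E_X[(\theta_h^\top F)(\theta_h'^\top F)]=\langle\theta_h,\theta_h'\rangle/s'.$$
For $x\ge0$, the moment generating function of this overlap satisfies
$$\Lambda(x)=\Big\{1+\frac{\cosh(x/s')-1}\rho\Big\}^{s'}\le\min\Big\{e^x,\ \exp\Big[\frac{s'}\rho\{\cosh(x/s')-1\}\Big]\Big\}. \tag{16}$$

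**Step 3: part (a).** Let $k=\lceil4/a\rceil$ and $H=G\lfloor M/(G2^k)\rfloor$, so that $H\asymp M$. Add $k$ blocks of independent uniform sign covariates, each of size $\lfloor(d/2-1)/k\rfloor$. There are $N\ge n^3$ products containing one sign from each block, and these products are orthonormal.

In each stratum $h$, independently choose one product $\chi_h$ uniformly and set $\xi=\chi_h\,\theta_h^\top F$. This function is represented by a tree with $H2^k\le M$ leaves, each with $s'$ nonzero slopes. So $\mathbb P_\xi$ is admissible.

Take $\beta=1$ and $x=n\varrho_1/H$. The right side of (15) is at most $\{1+\Lambda(x)/N\}^H$. By (16) and $\cosh z-1\le(e^z-1)^2/2$ for $z\ge0$, we have $\Lambda(x)\le n$ whenever
$$x\le\max\Big\{\log n,\ s'\log\big(1+\sqrt{\rho\log n/s'}\big)\Big\}.$$
This maximum is at least $\psi/9$. Choose $\eta^2=c\min(M\psi/n,1)$ with $c$ small. Then (15) is at most $(1+n^{-2})^n\le2$, which proves the first claim.

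For the Gaussian claim, take $\eta^2=c\min(M\psi/n,n^{-1/4})$. Each $\mathbb P_\xi$ already has independent Gaussian noise. Under $\mathbb Q$, the noise given $T$ is a standard normal plus an independent variable $V$ with
$$\mathbb EV=0,\quad \mathbb EV^2=v:=\eta^2(1-\eta^2),\quad |\mathbb EV^3|\le2\eta^4,\quad |V|\le2\eta .$$
Define $\mathbb Q'$ by replacing $V$ with $V'\sim N(0,v)$. Its noise is Gaussian and independent of $(X,T)$, with density at least $\phi/\sqrt{1+v}$. The Hermite expansion of Gaussian mixtures gives
$$\chi^2(\mathbb Q,\mathbb Q')\le\sqrt{1+v}\sum_{j\ge3}\frac{(\mathbb EV^j-\mathbb EV'^j)^2}{j!}\le C\eta^8 .$$
Since $n\eta^8\le c^4$, the distance between $\mathbb Q^n$ and $\mathbb Q'^n$ is at most $1/4$ for small $c$. Step 1 applies with total variation at most $3/4$.

**Step 4: part (b).** Let $H=G\lfloor M/(3G)\rfloor$ and $\lambda=(H^2q_0/n)^{1/3}$. If $\lambda<1$, the bound $c/\sqrt n$ suffices. Otherwise, put
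$$N=\Big\lceil\frac{n\lambda}{Hq_0}\Big\rceil,\qquad \beta=\frac1N,\qquad \eta^4=\frac c{q_0}.$$
Use one uniform splitting covariate, and divide each stratum into $N$ equal intervals. In stratum $h$, independently choose one interval $J_h$ uniformly. Set $\xi=\theta_h^\top F$ on $J_h$ and $\xi=0$ on the rest of the stratum. This needs at most $3H\le M$ leaves.

Put $x=n\varrho_1/(HN)$ and $y=n\varrho_2/(HN)$. Since $n/(HN)\le q_0/\lambda$, for small $c$ we have
$$x\le9\sqrt{cq_0}/\lambda\le s',\qquad y\le6c/\lambda .$$
Thus (16) gives $\log\Lambda(x)\le x^2/(s'\rho)\le Cc/\lambda^2$. Stratum $h$ contributes
$$1\{J_h=J_h'\}\big(x\langle\theta_h,\theta_h'\rangle/s'+y\big)-y/N$$
to the exponent in (15). By independence, the logarithm of the right side of (15) is at most
$$\frac HN\{e^y\Lambda(x)-1-y\}\le\frac{CcH}{N\lambda^2}\le\frac{CcH^2q_0}{n\lambda^3}=Cc\le\log2 .$$
Finally, $\beta\eta^2\ge\frac{\sqrt c}2\min\{q_0^{-1/2},\sqrt{\lambda/n}\}$, which proves (b). $\square$

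### A.6 Proof of Corollary 4.4

The class grows with $s$, so Algorithm 1 can be run with either $s$ or $q$. Running it with $s$ gives
$$\sqrt{(D+L)L}\le D+L\le CM\{\log n+s\log(eq)\}.$$
Running it with $q$ gives
$$D+L=M(q+1+\log n),\qquad L=M\log n .$$

For the first claim in (i), use the first choice if $s^2\le q$ and the second otherwise. In both cases $(D+L)L=O(n)$, so $D+L=o(n)$ and Theorem 4.1 applies.

For the second claim, $q_0\le n$ forces $M\to\infty$. If $d<\sqrt n$, use Theorem 4.3(b). Otherwise use Theorem 4.3(a) and $\psi\ge c\sqrt{q_0}$.

In (ii), $\psi\ge c(\log n+\sqrt{q\log n})$, which matches the second choice. In (iii), $\psi\ge c\{\log n+s\log(eq)\}$, which matches the first. If $D+L>c_0n$ in (iii), use the trivial bound $\mathcal R\le B$. The same comparisons give the table in Section 1.2. $\square$

## B An Example in Which a Wrong Split Biases the Effect

We prove Proposition 4.5. Take a full factorial design in $(x_1,x_2,k)\in\{\pm1\}^2\times[q]$, with equal replication. The covariates are $x_1$, $x_2$ and the $q$ indicators of $k$. These indicators form $\mathcal J$. Fix signs $b_k$ with $\sum_kb_k=0$, and put
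$$\xi=x_1b_k,\qquad e=\tfrac12+\tfrac14\xi,\qquad Y=\eta\xi+\epsilon,\qquad \eta=q^{1/4}/\sqrt n .$$
The true tree splits on $x_1$, and $\tau=0$.

A split on $x_j$ gives the nuisance space $V_j=V_0\oplus E_j$, where $E_j=\{x_jw_k:\sum_kw_k=0\}$. The spaces $E_1$ and $E_2$ are orthogonal and have dimension $q-1$, and $\xi\in E_1$. A split on an indicator gives only $V_0$, so it does not improve on either.

Let $\mathrm{RSS}_j$ be the residual sum of squares after regression on $V_j$ and $T$. Let $A_j$ be the squared norm of the projection of $\epsilon$ on $E_j$. Then
$$\mathrm{RSS}_1=\|R_0\epsilon\|^2-A_1-O_P(1),$$
$$\mathrm{RSS}_2\le\|R_{V_2}Y\|^2=\|R_0\epsilon\|^2-A_2+\sqrt q+O_P(q^{1/4}).$$
The variables $A_1$ and $A_2$ are independent $\chi^2_{q-1}$. Hence the split on $x_2$ is selected with limiting probability at least $\mathbb P\{N(0,4)>1\}>0.3$.

The treatment coefficient for this split is
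$$\frac{\eta\langle T,\xi\rangle+\langle R_{V_2}T,\epsilon\rangle}{\|R_{V_2}T\|^2}.$$
Here $\langle T,\xi\rangle=n/4+O_P(\sqrt n)$. Since $\xi\perp V_2$ and $\mathbf 1\in V_2$,
$$\langle T,\xi\rangle^2/n\le\|R_{V_2}T\|^2\le\|T-\tfrac12\mathbf 1\|^2=n/4 .$$
The coefficient is therefore at least $\eta\{1-o_P(1)\}-O_P(n^{-1/2})$. Since $\sqrt n\,\eta\to\infty$, it exceeds $\eta/2$ with probability tending to one. Intersecting this event with the selection event proves the proposition. $\square$
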